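# Robust Decision Making over a Piecewise Analytic Risk-Averse Utility Set: Geometric Convergence without a Slater Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu and Mehrotra maximize worst-case expected utility over concave utility functions that obey bounds on their values, bounds on their slopes, and finitely many integral inequalities. They prove that grid approximations of this problem converge. We work under their assumptions, with a nonempty utility set, and treat the bounds exactly. For finitely many scenarios and step-function integrands, this gives an exact finite convex reformulation, even when the bounds are curved. For piecewise analytic data, we prove a Hölder error bound for the utility set and obtain approximation problems whose optimal values converge geometrically. No Slater or Lipschitz condition is needed. If such a set is fixed and its data can be approximated in polynomial time, then problems with a rational polytope of decisions and finitely many rational affine scenarios can be solved to accuracy $\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$.

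**Key Words:** Utility Function, Preference Robust Optimization, Conic Reformulation, Error Bound, Polynomial-Time Algorithm

## 1 Introduction

A decision maker who knows her utility function only in part can judge each decision by the least favorable utility consistent with what she knows. This leads to the problem

$$\max_{x\in\mathcal X}\pi(x),\qquad \pi(x):=\min_{u\in\mathcal U}\Big\{\Pi(x,u):=\mathbb E[u(\xi(x))]\Big\}. \tag{1.1}$$

Here $\mathcal X\subset\mathbb R^n$ is the set of decisions, $\xi(x)$ is a random outcome, and $\mathcal U$ is the set of risk-averse utilities described in Section 1.1.

Hu and Mehrotra (2012, 2015) introduced this utility set. We use the numbering of the 2012 version. Their Theorem 3.1 is a linear programming reformulation for a discrete outcome and piecewise linear or piecewise constant data. Their Theorem 4.11 approximates general data on a grid and proves convergence of optimal values and solutions, without a rate. Armbruster and Delage (2015) gave linear programs for sets described by finitely many lottery comparisons.

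Guo et al. (2024) and Wu et al. (2023) derived error bounds for piecewise linear approximation, covering nonconcave and multi-attribute utilities as well. For general integral conditions, their bounds are proportional to the mesh size and assume Lipschitz utilities and a Slater condition. These guarantees call for a grid with a power of $1/\epsilon$ points. Such growth cannot be avoided in the grid approximation of Hu and Mehrotra, even for quadratic data (Example 4.10).

Other work exploits the shape of the functions. Popescu (2005) gave semidefinite programs for polynomial moment problems over convex classes of distributions, which is close to our inner problem without the bounds. Augias and Uhe (2025) characterized the extreme points of the convex functions that lie between two curves and have slopes in a fixed interval. They also gave sufficient conditions for optimality, and used the sign of the objective measure to guess an optimizer. Chen et al. (2026) described the lower and upper envelopes of a set of Lipschitz concave utilities elicited at finitely many points.

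### 1.1 The Utility Set

We scale outcomes to lie in $\Theta:=[0,1]$ and write $\|\cdot\|$ for the supremum norm on $\Theta$. Let $\underline a,\overline a:(0,1)\to[0,\infty]$ be nonincreasing. Let $\underline b,\overline b$ be continuous, concave and nondecreasing on $\Theta$. Denote by $\mathcal B$ the set of continuous, concave, nondecreasing functions $u$ with $u(0)=0$, $u(1)=1$ and

$$\underline a\le u'\le\overline a\ \text{ a.e.},\qquad \underline b\le u\le\overline b. \tag{1.2}$$

The utility set is

$$\mathcal U:=\Big\{u\in\mathcal B\ \Big|\ g^i(u):=\int_\Theta\varphi^i\,du-c_i\le0,\ i=1,\dots,m\Big\}. \tag{1.3}$$

We call $(\underline a,\overline a,\underline b,\overline b,\varphi^i,c_i)$ the *specification*. Throughout, we assume that $\mathcal U\neq\emptyset$ and that the following hypotheses, taken from Hu and Mehrotra's convergence theorem, hold.

**(A1).** $\mathcal X$ is nonempty and compact, $\xi(x)\in\Theta$ for $x\in\mathcal X$, and $\xi(\cdot)$ is almost surely concave on a neighborhood of $\mathcal X$.

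**(A2).** Either $\overline a(0^+)<\infty$ or $\overline b(0)=0$.

**(A3).** Each $\varphi^i$ is bounded, has one-sided limits, and has finitely many discontinuities.

The *Slater condition with margin* $\gamma>0$ states that some $u\in\mathcal B$ has $g^i(u)\le-\gamma$ for all $i$. It is not a standing assumption. The outcome has *$M$ scenarios* if $\xi(x)=\xi_k(x)$ with probability $p_k>0$, $k=1,\dots,M$.

### 1.2 Contributions and Organization of this Paper

Section 2 constructs the least and the greatest member of $\mathcal B$ with prescribed values and supergradients at finitely many points. It follows that a linear problem over $\mathcal B$ whose objective measure changes sign finitely often is exactly a finite convex program.

Section 3 extends the exact reformulation of Hu and Mehrotra from piecewise linear bounds to arbitrary bounds (1.2). As in their theorem, there are finitely many scenarios and the $\varphi^i$ are step functions.

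Section 4 contains the main result, Theorem 4.9. Our approximation problems converge under (A1)–(A3) alone. For piecewise analytic data, we prove that the distance from $u\in\mathcal B$ to $\mathcal U$ is bounded by a constant times a power of the constraint violation. No constraint qualification is needed, and the error of the $L$-th problem is then at most $C2^{-\alpha L}$ for every outcome distribution.

The cost of the $L$-th problem is polynomial in $L$, provided that the specification is fixed and can be approximated in polynomial time, $\mathcal X$ is a rational polytope, and the finitely many scenarios are rational and affine. In this setting the cost of accuracy $\epsilon$ falls from a power of $1/\epsilon$ to a power of $\log(1/\epsilon)$.

The proof of the error bound uses facial reduction (Borwein and Wolkowicz (1981)), as Sturm (2000) and Lourenço (2021) do for finite-dimensional conic systems. The new step is Lemma 4.5, which treats faces of the infinite-dimensional set $\mathcal B$. Section 5 applies the results to Hu and Mehrotra's portfolio problem.

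## 2 Structure of the Utility Set

### 2.1 Least and Greatest Utilities

Put $\omega(t):=\min\{1,\overline b(t),\overline a(0^+)t\}$, omitting the last term if $\overline a(0^+)=\infty$. This function is continuous, concave and nondecreasing, and $\omega(0)=0$ by (A2). By concavity, every $u\in\mathcal B$ satisfies

$$t\le u(t)\le\omega(t),\qquad |u(t)-u(s)|\le\omega(|t-s|),\qquad u'(t)\le\omega(t)/t. \tag{2.1}$$

We normalize the specification without changing $\mathcal B$. We replace $\overline b$ by $\omega$ and $\underline b$ by $\max\{\underline b(t),t\}$; concavity of $\underline b$ will not be used. If $\overline a$ is not integrable, we replace it by $\min\{\overline a(t),\omega(t)/t\}$. Now $\overline a$ is finite on $(0,1)$. Since $\mathcal B\ne\emptyset$, the function $\underline a$ is integrable and $\underline a\le\overline a$ a.e.

Call a continuous function $f:\Theta\to[-\infty,\infty)$ *admissible* if it is finite on $(0,1]$ and

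$$\int_s^t\underline a\le f(t)-f(s)\le\int_s^t\overline a,\qquad 0<s\le t\le1. \tag{2.2}$$

Admissibility is preserved by finite maxima, finite minima and the addition of constants. The set $\mathcal B$ consists of the concave admissible functions between $\underline b$ and $\overline b$. It is convex, and it is compact by (2.1) and the Arzelà–Ascoli theorem.

Each $du$ is an atomless probability measure, and each $\varphi^i$ is a uniform limit of step functions. Hence $g^i$ is continuous on $\mathcal B$, and $\mathcal U$ is compact.

For $s\in\Theta$, define the concave admissible function

$$\kappa_s(t):=\begin{cases}\int_s^t\underline a,&t\ge s,\\ -\int_t^s\overline a,&t\le s.\end{cases}$$

Every $u\in\mathcal B$ satisfies $u\ge u(s)+\kappa_s$. We write $\operatorname{cav}f$ for the least concave majorant of $f$.

**Lemma 2.1** *If $f$ is finite and admissible, so is $\operatorname{cav}f$.*

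**Proof:** The function $v:=\operatorname{cav}f$ is continuous, equals $f$ at $0$ and $1$, and is affine on each component of $\{v>f\}$. Let $t\in(0,1)$ be a point where $v$ is differentiable and $\underline a,\overline a$ are continuous. If $v(t)>f(t)$, let $(r,s)$ be the component containing $t$. Otherwise let $r=s=t$. Since $v\ge f$, with equality at $r$ and $s$, (2.2) gives

$$v'(t)=v'(r^+)\ge\underline a(r^+)\ge\underline a(t),\qquad v'(t)=v'(s^-)\le\overline a(s^-)\le\overline a(t).$$

These inequalities hold for almost every $t$, and integration gives (2.2) for $v$. □

**Proposition 2.2** *The set $\mathcal B$ is closed under $u\wedge v:=\min\{u,v\}$ and $u\vee v:=\operatorname{cav}\max\{u,v\}$. Its least and greatest elements are*

$$u_{\min}=\operatorname{cav}\sup_{s\in\Theta}\{\underline b(s)+\kappa_s\},\qquad u_{\max}(t)=\min_{s\in\Theta}\{\overline b(s)-\kappa_t(s)\}. \tag{2.3}$$

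**Proof:** The first claim follows from Lemma 2.1 and the concavity of $\overline b$.

Let $f$ be the supremum and $U$ the minimum in (2.3). For every $u\in\mathcal B$,

$$\underline b\le f\le u\le U\le\overline b.$$

Both $f$ and $U$ inherit (2.2) from the functions that define them, and the displayed inequalities make them continuous at $0$. Thus $\operatorname{cav}f$ belongs to $\mathcal B$ and lies below all its members.

It remains to prove that $U$ is concave. Fix $t\in(0,1)$ and a minimizer $s$ in (2.3). If $s=t$, then $\overline b$ touches $U$ from above at $t$. If $s\ne t$, then $t'\mapsto\overline b(s)-\kappa_{t'}(s)$ does so, and this function is concave near $t$. Hence $U$ has a local supporting line from above at each interior point.

If $U$ minus one of its chords had a negative minimum on the chord's interval, this property would make the difference constant near the largest minimizer. That is impossible, so $U$ is concave. □

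### 2.2 Interpolants and a Finite Reduction

Consider a partition $0=t_0<t_1<\dots<t_J<t_{J+1}=1$. The open intervals $(t_j,t_{j+1})$ are its *cells*. We say that $u\in\mathcal B$ has *jet* $\zeta=(y,z)\in\mathbb R^{2J}$ if, for $j=1,\dots,J$, we have $u(t_j)=y_j$ and $z_j$ is a supergradient of $u$ at $t_j$. The jets form a compact subset of the box

$$Q:=[0,1]^J\times\prod_{j=1}^J[0,1/t_j].$$

For arbitrary $\zeta=(y,z)\in\mathbb R^{2J}$, put

$$h_j(t,z_j):=\begin{cases}\int_{t_j}^t\min\{z_j,\overline a\},&t\ge t_j,\\ -\int_t^{t_j}\max\{z_j,\underline a\},&t\le t_j,\end{cases}$$

and define

$$\underline u_y:=\operatorname{cav}\max\Big\{u_{\min},\ \max_j\,(y_j+\kappa_{t_j})\Big\},\qquad \overline u_\zeta:=\min\Big\{u_{\max},\ \min_j\,(y_j+h_j(\cdot,z_j))\Big\}. \tag{2.4}$$

The function $h_j(\cdot,z_j)$ is concave. It is admissible when $z_j\in Z_j:=[\underline a(t_j^+),\overline a(t_j^-)]$.

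**Lemma 2.3**

*(a) For each $t$, the value $\underline u_y(t)$ is convex in $y$, and $\overline u_\zeta(t)$ is concave in $\zeta$. Both are nondecreasing in $y$ and 1-Lipschitz for the norm $|\zeta|:=\|y\|_\infty+\|z\|_\infty$.*

*(b) If $u\in\mathcal B$ has jet $\zeta=(y,z)$, then $\underline u_y,\overline u_\zeta\in\mathcal B$ and $\underline u_y\le u\le\overline u_\zeta$. Every member of $\mathcal B$ between these two functions has jet $\zeta$.*

*(c) Suppose that a function agrees on each closed cell with some member of $\mathcal B$ having jet $\zeta$. Then it belongs to $\mathcal B$ and has jet $\zeta$.*

**Proof:** (a) The value of a concave majorant is a supremum of convex combinations of function values. Hence $\underline u_y(t)$ is a supremum of affine functions of $y$ whose coefficients are nonnegative and sum to at most one. Also, $h_j(t,\cdot)$ is concave and 1-Lipschitz. The claims follow.

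(b) The function $u$ is concave and dominates $u_{\min}$ and every $y_j+\kappa_{t_j}$. Hence $u\ge\underline u_y$. Almost everywhere, $u'\le\min\{z_j,\overline a\}$ to the right of $t_j$ and $u'\ge\max\{z_j,\underline a\}$ to its left. Hence $u\le\overline u_\zeta$.

Since $z_j\in Z_j$, both functions in (2.4) are concave and admissible. They lie between $u_{\min}$ and $u_{\max}$, so they belong to $\mathcal B$. The last claim follows from $\underline u_y(t_j)\ge y_j$ and $\overline u_\zeta(t)\le y_j+z_j(t-t_j)$.

(c) The function is continuous, satisfies (1.2), and is concave on each cell. At $t_j$ its left derivative is at least $z_j$ and its right derivative is at most $z_j$. □

For a jet $\zeta=(y,z)$ and a set $N$ of cells, let $w^N_\zeta$ equal $\overline u_\zeta$ on the cells in $N$ and $\underline u_y$ elsewhere. By Lemma 2.3, $w^N_\zeta$ belongs to $\mathcal B$ and has jet $\zeta$.

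For arbitrary $\zeta$, let $\rho(\zeta):=\max_\Theta(u_{\min}-\overline u_\zeta)$. This function is convex, and evaluation at $t=0$ shows that it is nonnegative.

**Proposition 2.4** *Let $\sigma$ be a finite signed measure on $\Theta$, with Jordan decomposition $\sigma^+-\sigma^-$, that is nonnegative or nonpositive on each cell. Then*

$$\min_{u\in\mathcal B}\int u\,d\sigma=\min_{\zeta=(y,z)\in Q}\Big\{H(\zeta):=\int\big(\underline u_y+\rho(\zeta)\big)\,d\sigma^+-\int\overline u_\zeta\,d\sigma^-\Big\}. \tag{2.5}$$

*The function $H$ is continuous and convex. The left side has a minimizer of the form $w^N_\zeta$.*

**Proof:** Continuity and convexity follow from Lemma 2.3(a). Let $N$ be the set of cells on which $\sigma\le0$, and let $\zeta$ be a jet of a minimizer $u$. By Lemma 2.3(b), $\rho(\zeta)=0$ and

$$H(\zeta)=\int w^N_\zeta\,d\sigma\le\int u\,d\sigma.$$

This proves the last claim and the inequality "$\ge$" in (2.5).

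Conversely, take any $\zeta=(y,z)$. If $z_j<\underline a(t_j^+)$, raising $z_j$ to $\underline a(t_j^+)$ leaves $h_j$ unchanged to the left of $t_j$ and does not decrease it to the right. The case $z_j>\overline a(t_j^-)$ is symmetric. Thus projecting $z_j$ onto $Z_j$ does not increase $H$, and we may assume $z_j\in Z_j$ for all $j$.

Write $\rho=\rho(\zeta)$ and $v:=\overline u_{(y+\rho\mathbf 1,z)}$. Then $v$ is concave and admissible, and

$$u_{\max}\ge v\ge\min\{u_{\max},\overline u_\zeta+\rho\}\ge u_{\min}.$$

So $v\in\mathcal B$. Moreover, $v\ge\overline u_\zeta$ and $y'_j:=v(t_j)\le y_j+\rho$, which gives $\underline u_{y'}\le\underline u_y+\rho$.

Let $u$ equal $v$ on the cells in $N$ and $\underline u_{y'}$ elsewhere. By Lemma 2.3, $u\in\mathcal B$, and $u=v=\underline u_{y'}$ at all partition points. Hence $u\le\underline u_y+\rho$ holds $\sigma^+$-a.e., and $u\ge\overline u_\zeta$ holds $\sigma^-$-a.e. Therefore $\int u\,d\sigma\le H(\zeta)$. □

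## 3 Risk-Averse Utility Decision Making with a Finite Lottery Specification

In this section the outcome has $M$ scenarios, and the $\varphi^i$ are step functions with interior jumps among $t_1,\dots,t_J$. This is the case when the conditions in (1.3) come from lotteries with finitely many prizes. The bounds (1.2) are arbitrary.

Let $\Delta_{ij}:=\varphi^i(t_j^+)-\varphi^i(t_j^-)$, with positive and negative parts $\Delta^\pm_{ij}$, and let $r_i:=\varphi^i(1^-)-c_i$. With $f_0:=u_{\min}$ and $f_j:=\kappa_{t_j}$ for $j\ge1$, define the compact convex planar sets

$$K_j:=\{(t,v)\mid t\in\Theta,\ -1\le v\le f_j(t)\},\qquad j=0,\dots,J.$$

**Theorem 3.1** *Suppose that the outcome has $M$ scenarios and the $\varphi^i$ are step functions as above. For every $x\in\mathcal X$,*

$$\begin{aligned}
\pi(x)=\sup_{\eta,\tau,\lambda,s,v}\ &\sum_{i=1}^m r_i\eta_i+\sum_{k=1}^{M+J}\sum_{j=0}^Jv_{kj}-\sum_{j=1}^Ju_{\max}(t_j)\tau_j\\
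\text{s.t. }\ &\sum_{j=0}^J\lambda_{kj}=p_k,\quad \sum_{j=0}^Js_{kj}\le p_k\xi_k(x),&&k=1,\dots,M,\\
&\sum_{j=0}^J\lambda_{M+l,j}=\sum_{i=1}^m\Delta^-_{il}\eta_i,\quad \sum_{j=0}^Js_{M+l,j}\le t_l\sum_{i=1}^m\Delta^-_{il}\eta_i,&&l=1,\dots,J,\\
&\tau_j+\sum_{k=1}^{M+J}\lambda_{kj}\ge\sum_{i=1}^m\Delta^+_{ij}\eta_i,&&j=1,\dots,J,\\
&(s_{kj},v_{kj})\in\lambda_{kj}K_j\ \text{ for all }k,j,\qquad \eta,\tau,\lambda\ge0.
\end{aligned}\tag{3.1}$$

**Proof:** Summation by parts gives $g^i(u)=r_i-\sum_j\Delta_{ij}u(t_j)$. Write $g=(g^1,\dots,g^m)$. Since $\mathcal B$ is compact and convex, the minimax theorem of Sion (1958) gives

$$\pi(x)=\sup_{\eta\ge0}\ \min_{u\in\mathcal B}\{\Pi(x,u)+\eta^Tg(u)\}. \tag{3.2}$$

This identity holds for every specification. Fix $\eta$, and put

$$q_j:=\sum_i\Delta^+_{ij}\eta_i,\qquad \mu:=\sum_kp_k\delta_{\xi_k(x)}+\sum_l\Big(\sum_i\Delta^-_{il}\eta_i\Big)\delta_{t_l},\qquad Y:=\prod_{j=1}^J[0,u_{\max}(t_j)].$$

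The inner minimum in (3.2) equals $r^T\eta$ plus

$$\min_{u\in\mathcal B}\Big\{\int u\,d\mu-\sum_jq_ju(t_j)\Big\}=\min_{y\in Y}\Big\{\int\underline u_y\,d\mu-q^Ty\Big\}. \tag{3.3}$$

In (3.3), "$\ge$" follows by taking $y_j=u(t_j)$. For "$\le$", note that $y\in Y$ implies $y_j+\kappa_{t_j}\le u_{\max}$. Thus $\underline u_y\in\mathcal B$, and $\underline u_y(t_j)\ge y_j$.

We next use the standard description of the convex hull of a union. For $y\in Y$ and $p\ge0$,

$$p\,\underline u_y(t)=\max\Big\{\sum_{j=0}^Jv_j+\sum_{j=1}^J\lambda_jy_j\ \Big|\ (s_j,v_j)\in\lambda_jK_j,\ \lambda\ge0,\ \sum_j\lambda_j=p,\ \sum_js_j\le pt\Big\}.$$

The last constraint may be an inequality because $\underline u_y$ is nondecreasing. The truncation at $-1$ loses nothing because $y_j\le1$ and $u_{\min}\ge0$.

Apply this formula to each of the $M+J$ terms of $\mu$. The right side of (3.3) becomes a minimax problem with a bi-affine objective over two compact convex sets, so we may exchange the minimum and the maximum. The minimum over $Y$ contributes

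$$-\sum_{j=1}^Ju_{\max}(t_j)\Big(q_j-\sum_k\lambda_{kj}\Big)^+.$$

Introducing $\tau_j$ for the positive parts and taking the supremum over $\eta$ gives (3.1). □

**Corollary 3.2** *If, in addition, $\mathcal X$ is convex, then (3.1) with $x\in\mathcal X$ as a further variable is a finite convex program with the same optimal value as (1.1). It has $(M+J)(J+1)$ three-dimensional cone constraints.*

**Proof:** The functions $\xi_k$ are concave, and $\{(\lambda,s,v)\mid\lambda\ge0,\ (s,v)\in\lambda K_j\}$ is a closed convex cone. □

**Remark 3.3** For the data in Theorem 3.1 of Hu and Mehrotra (2012), the $K_j$ are polygons and (3.1) is a linear program. For curved bounds, we do not assert that the supremum is attained.

## 4 Risk-Averse Utility Decision Making with a General Specification

We now allow general $\varphi^i$. Call a function on $(0,1)$ *piecewise analytic* if it is analytic outside a finite set and has a convergent expansion

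$$\sum_{k\ge k_0}d_k|t-t^*|^{k/q},\qquad k_0\in\mathbb Z,\quad q\in\mathbb N,$$

on each side of every exceptional point $t^*$, including the endpoints. For some of the results we use the following assumption.

**(A4).** The functions $\underline a,\overline a,\underline b,\overline b,\varphi^i$ are piecewise analytic, except that $\overline a$ may equal $\infty$ on an initial interval or everywhere.

This covers exponential utility bounds, power utility bounds with rational exponents, polynomial moment conditions, and lotteries with discrete, uniform or truncated normal distributions. Utilities may have infinite slope at $0$.

For each integer $L\ge1$, choose piecewise polynomials $\varphi^i_L$ such that

$$g^i(u)-2^{-L}\le g^i_L(u):=\int\varphi^i_L\,du\le g^i(u)\qquad\text{for all }u\in\mathcal B. \tag{4.1}$$

They exist under (A3): approximate $\varphi^i-c_i-2^{-L-1}$ within $2^{-L-1}$ on each interval of continuity. Define

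$$\Psi_L(x,\eta):=\min_{u\in\mathcal B}\Big\{\Pi(x,u)+\sum_{i=1}^m\eta_ig^i_L(u)\Big\},\qquad \pi_L(x):=\max_{\eta\in[0,2^L]^m}\Psi_L(x,\eta).$$

Our approximation problem is

$$\max_{x\in\mathcal X}\pi_L(x). \tag{4.2}$$

The index $L$ counts binary digits, so a rate in $L$ must be read together with the cost of solving (4.2). We measure cost in the Turing model, with polynomials encoded densely. A piecewise polynomial is *rational* if its breakpoints and coefficients are rational. A *linear instance* consists of a rational polytope $\mathcal X$ given by inequalities, rational probabilities $p_1,\dots,p_M$, and rational affine functions $\xi_k:\mathcal X\to\Theta$. To compute, we need access to the specification.

**(A5).** After the normalization of Section 2.1, $\overline a$ is integrable. In time polynomial in $L$, one can compute rational piecewise polynomials $\varphi^i_L$ satisfying (4.1), and rational piecewise polynomials uniformly within $2^{-L}$ of $\underline b$, $\overline b$, $\underline A(t):=\int_0^t\underline a$ and $\overline A(t):=\int_0^t\overline a$.

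For example, a positive rational power of $t$ has such approximations. One truncates its binomial series about the midpoints of $O(L)$ dyadic intervals and uses zero near the origin.

Theorem 4.9 below bounds both the error and the cost of (4.2). We first quote two known results. "Subanalytic" always means globally subanalytic.

**Lemma 4.1 (van den Dries (1986); van den Dries and Miller (1996))**

*(a) A set defined from subanalytic sets and polynomial inequalities by Boolean operations and real quantifiers is subanalytic.*

*(b) The members of a subanalytic family of subsets of $\mathbb R$ are unions of a uniformly bounded number of points and intervals. For each member of a subanalytic family of functions on $\Theta$, a uniformly bounded number of points splits $\Theta$ into open intervals on which it is continuous and either constant or strictly monotone.*

*(c) A function on $(0,1)$ is subanalytic if and only if it is piecewise analytic in the above sense.*

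*(d) (Łojasiewicz inequality) If $f$ is continuous and subanalytic on a compact set and has a zero, then $\operatorname{dist}(\cdot,f^{-1}(0))\le C|f|^\alpha$ on that set, for some $C,\alpha>0$.*

By (c), a continuous subanalytic function on a compact interval is Hölder continuous. Termwise integration shows that an integrable subanalytic function on $(0,1)$ has a subanalytic antiderivative, since no exponent $k/q\le-1$ occurs. In particular, under (A4) the normalized data are subanalytic, $\omega$ is Hölder continuous, and the normalized $\overline a$ is integrable.

**Lemma 4.2 (Grötschel et al. (1988), Section 4.3)** *Let $P$ be a nonempty rational polytope and let $f:P\to[-R,R]$ be continuous and convex. Suppose that an oracle evaluates $f$ at rational points to any requested accuracy. Then a rational point of $P$ with $f\le\min f+\delta$ can be found in oracle time polynomial in the encoding lengths of $P$, $R$ and $\delta$.*

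This is the reduction of weak optimization to weak membership for centered convex bodies. It is applied to the truncated epigraph of $f$ over the affine hull of $P$, and the output is moved slightly toward the center to make it feasible.

Let $V(u):=\max\{0,g^1(u),\dots,g^m(u)\}$ be the constraint violation, and put

$$e(\tau):=\max\{\operatorname{dist}(u,\mathcal U)\mid u\in\mathcal B,\ V(u)\le\tau\}.$$

**Lemma 4.3** *For all $x\in\mathcal X$, we have $0\le\pi(x)-\pi_L(x)\le e(2^{1-L})$. Moreover, $e(\tau)\to0$ as $\tau\to0$. Under the Slater condition, $e(\tau)\le\tau/\gamma$.*

**Proof:** By the minimax theorem,

$$\pi_L(x)=\min_{u\in\mathcal B}\Big\{\Pi(x,u)+2^L\sum_i g^i_L(u)^+\Big\}.$$

The penalty vanishes on $\mathcal U$, so $\pi_L\le\pi\le1$. Since $\Pi\ge0$, a minimizer $u$ has $g_L^i(u)\le2^{-L}$, and hence $V(u)\le2^{1-L}$. If $v\in\mathcal U$ is nearest to $u$, then

$$\pi(x)\le\Pi(x,v)\le\Pi(x,u)+e(2^{1-L})\le\pi_L(x)+e(2^{1-L}).$$

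The limit $e(\tau)\to0$ follows from the compactness of $\mathcal B$ and the continuity of $V$. The last claim is the argument of Robinson (1975). If $u^0$ is a Slater point and $V(u)\le\tau$, then $(\gamma u+\tau u^0)/(\gamma+\tau)$ lies in $\mathcal U$ and is within $\tau/\gamma$ of $u$. □

We next bound $e$ without a Slater point.

**Lemma 4.4** *Suppose that (A4) holds. Fix $J$ and the indices of the cells in $N$. The pairs consisting of a partition and a jet $\zeta$ on it form a subanalytic set. The value $w^N_\zeta(t)$ is a subanalytic function of the pair and $t$, and $g^i(w^N_\zeta)$ is a subanalytic function of the pair.*

**Proof:** The functions $\underline A$ and $\overline A$ are subanalytic, and hence so is $\kappa_s(t)$. Since $\underline a$ and $\overline a$ are nonincreasing,

$$h_j(t,z)=\begin{cases}\overline A(t)+\min_{r\in[t_j,t]}\{z(r-t_j)-\overline A(r)\},&t\ge t_j,\\ \underline A(t)+\min_{r\in[t,t_j]}\{z(r-t_j)-\underline A(r)\},&t\le t_j.\end{cases} \tag{4.3}$$

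A concave majorant is a supremum over chords. By Lemma 4.1(a), the functions in (2.3) and (2.4) are therefore subanalytic in $t$ and the parameters, and so is $w:=w^N_\zeta$. A vector $(y,z)$ is a jet if and only if $\underline u_y\le u_{\max}$ and $\underline u_y(t)\le y_j+z_j(t-t_j)$ for all $t$ and $j$. This is a subanalytic condition.

It remains to treat the integrals. Let $O_1,\dots,O_4$ be the sets of points near which $w$ differs by a constant from $\underline A$, $\overline A$, $u_{\min}$, $u_{\max}$, respectively. Let $O_5$ be the set of points near which $w$ is affine.

These five sets cover all but finitely many points of $\Theta$. Indeed, $\overline u_\zeta$ everywhere equals one of the functions in its defining minimum. The function $\underline u_y$ is locally affine wherever it exceeds all functions in its defining maximum. Each coincidence set is a finite union of points and intervals. Finally, $\kappa_{t_j}$ and $h_j$ consist of finitely many segments and vertical translates of $\underline A$ and $\overline A$.

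The sets $O_k\setminus\bigcup_{l<k}O_l$ form subanalytic families. They consist of boundedly many points and intervals, whose endpoints are subanalytic functions of the parameters. On such an interval, $\int\varphi^i\,dw$ takes one of two forms:

- for $k\le4$, an increment of an antiderivative of $\varphi^i\underline a$, $\varphi^i\overline a$, $\varphi^iu'_{\min}$ or $\varphi^iu'_{\max}$;
- for $k=5$, the slope of $w$ times an increment of an antiderivative of $\varphi^i$.

These five integrands are integrable, subanalytic and independent of the parameters. Their antiderivatives are subanalytic, and summing over the intervals proves the claim. □

**Lemma 4.5** *Suppose that (A4) holds. Let $\psi_1,\dots,\psi_r$ be linear combinations of the $\varphi^i$, and put $\ell_k(u):=\int\psi_k\,du$. Define*

$$\mathcal F_0:=\mathcal B,\qquad \ell_k^*:=\min_{\mathcal F_{k-1}}\ell_k,\qquad \mathcal F_k:=\{u\in\mathcal F_{k-1}\mid\ell_k(u)=\ell_k^*\}.$$

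*There are $C,\alpha>0$ such that $\operatorname{dist}(u,\mathcal F_r)\le C(\ell_r(u)-\ell_r^*)^\alpha$ for all $u\in\mathcal F_{r-1}$.*

**Proof:** Choose a partition such that every $\psi_k$ is continuous, and either constant or strictly monotone, on each cell. The *level* of a cell is the least $k$ for which $\psi_k$ is nonconstant on it, or $\infty$ if there is no such $k$. Let $N$ consist of the cells of finite level $k$ on which $\psi_k$ increases. Write $w_\zeta:=w_\zeta^N$.

Suppose that $u\in\mathcal B$ has jet $\zeta$ and agrees with $w_\zeta$ on all cells of level less than $k$. The difference $u-w_\zeta$ vanishes at the partition points. Integration by parts on each cell and Lemma 2.3(b) give

$$\ell_k(u)-\ell_k(w_\zeta)=\sum_{I\text{ of level }k}\int_I|u-w_\zeta|\,|d\psi_k|. \tag{4.4}$$

We claim that if $u\in\mathcal F_k$ has jet $\zeta$, then $w_\zeta\in\mathcal F_k$ and $u=w_\zeta$ on all cells of level at most $k$. This is clear for $k=0$. If it holds for $k-1$, then $w_\zeta\in\mathcal F_{k-1}$ and (4.4) applies. Its left side is nonpositive because $u\in\mathcal F_k$, so both sides vanish. The measure $|d\psi_k|$ has full support in each cell of level $k$, and the claim follows.

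Let $P$ be the set of jets $\zeta$ with $\ell_k(w_\zeta)=\ell_k^*$ for all $k<r$. By Lemmas 2.3(a) and 4.4, $P$ is compact and subanalytic. On $P$, the function $f(\zeta):=\ell_r(w_\zeta)-\ell_r^*$ is continuous, subanalytic and nonnegative. By the claim, it has a zero.

Now take $u\in\mathcal F_{r-1}$ with jet $\zeta=(y,z)$, and put $\tau:=\ell_r(u)-\ell_r^*$. The claim and (4.4) show that $\zeta\in P$ and

$$\tau=f(\zeta)+\sum_{I\text{ of level }r}\int_I|u-w_\zeta|\,|d\psi_r|. \tag{4.5}$$

All constants below are independent of $u$. By the Łojasiewicz inequality, there is a jet $\zeta'=(y',z')$ with

$$w_{\zeta'}\in\mathcal F_r,\qquad \delta:=|\zeta-\zeta'|\le C_1\tau^{\alpha_1}.$$

Let $I$ be a cell of level $r$, and let $D:=\sup_I|u-w_\zeta|$. The difference $u-w_\zeta$ vanishes at the ends of $I$ and has modulus of continuity $2\omega(t)\le C_2t^\beta$ for some $\beta>0$. Hence $|u-w_\zeta|\ge D/2$ on a subinterval of length at least $(D/(2C_2))^{1/\beta}$.

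The continuous extension of $\psi_r$ to the closure of $I$ has a continuous subanalytic inverse, which is therefore Hölder continuous. So the $|d\psi_r|$-measure of a subinterval is at least a constant times a fixed power of its length. With (4.5), this gives $D\le C_3\tau^{\alpha_2}$.

On the cells of infinite level we use

$$\tilde u:=(u\vee\underline u_{y'})\wedge\overline u_{\zeta'}.$$

This function belongs to $\mathcal B$ and lies between $\underline u_{y'}$ and $\overline u_{\zeta'}$, so it has jet $\zeta'$. Lemma 2.3 gives $\underline u_{y'}\le u+\delta$ and $\overline u_{\zeta'}\ge u-\delta$. Since $u+\delta$ is concave, $\|\tilde u-u\|\le\delta$.

Let $v$ equal $\tilde u$ on the cells of infinite level and $w_{\zeta'}$ elsewhere. By Lemma 2.3(c), $v\in\mathcal B$. All $\psi_k$ are constant on the cells where $v$ may differ from $w_{\zeta'}$. Hence $\ell_k(v)=\ell_k(w_{\zeta'})=\ell_k^*$ for $k\le r$, that is, $v\in\mathcal F_r$. Finally,

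$$\|u-v\|\le C_1\tau^{\alpha_1}+C_3\tau^{\alpha_2}.$$

Since $\tau$ is bounded, the result follows with $\alpha=\min\{\alpha_1,\alpha_2\}$. □

**Proposition 4.6** *If (A4) holds, there are $C,\alpha>0$, depending only on the specification, such that*

$$\operatorname{dist}(u,\mathcal U)\le C\,V(u)^\alpha\qquad\text{for all }u\in\mathcal B.$$

**Proof:** We construct sets $\mathcal F_k\supseteq\mathcal U$ as in Lemma 4.5, starting from $\mathcal F_0=\mathcal B$. Let $G_k:=g(\mathcal F_k)$, a compact convex subset of $\mathbb R^m$. Stop if the relative interior of $G_k$ meets the nonpositive orthant $\mathbb R^m_-$.

Otherwise, since the orthant is polyhedral, some hyperplane separates it from $G_k$ and does not contain $G_k$ (Rockafellar (1970), Theorem 20.2). Both sets contain $g(\mathcal U)\neq\emptyset$. Hence there is $\eta\ge0$ such that $\eta^Tg$ is nonnegative on $\mathcal F_k$, zero on $\mathcal U$, and not identically zero on $\mathcal F_k$. With $\psi_{k+1}:=\sum_i\eta_i\varphi^i$, we obtain

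$$\mathcal F_{k+1}=\{u\in\mathcal F_k\mid\eta^Tg(u)=0\}\supseteq\mathcal U,\qquad \dim G_{k+1}<\dim G_k.$$

The construction therefore stops at some $r\le m$.

For $k<r$ and $u\in\mathcal F_k$, we have $\ell_{k+1}(u)-\ell_{k+1}^*=\eta^Tg(u)\le\|\eta\|_1V(u)$. Lemma 4.5 gives $\hat u\in\mathcal F_{k+1}$ with $\|\hat u-u\|\le CV(u)^\alpha$, where we may take $\alpha\le1$. Under (A4) the $\varphi^i$ have bounded variation, so $V$ is Lipschitz on $\mathcal B$. Thus $V(\hat u)\le C'V(u)^\alpha$. After $r$ such steps, it suffices to prove the bound for $u\in\mathcal F_r$.

Choose $u^0\in\mathcal F_r$ and $R>0$ such that $g(u^0)\le0$ and $G_r$ contains the closed ball of radius $R$ about $g(u^0)$ in $\operatorname{aff}G_r$. The distance to a nonempty polyhedron is at most a constant times the violation of its defining system (Hoffman (1952)). Hence there is $q\in\operatorname{aff}G_r\cap\mathbb R^m_-$ with $\delta:=\|q-g(u)\|_2\le C''V(u)$.

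If $\delta=0$, then $u\in\mathcal U$. Otherwise choose $u^1\in\mathcal F_r$ with $g(u^1)=g(u^0)+R(q-g(u))/\delta$. The function $v:=(Ru+\delta u^1)/(R+\delta)$ satisfies

$$g(v)=\frac{Rq+\delta g(u^0)}{R+\delta}\le0,\qquad \|v-u\|\le\frac{\delta}{R}.$$

Thus $v\in\mathcal U$, and the bound follows. □

We turn to the cost of the approximation problem.

**Lemma 4.7** *Suppose that (A5) holds. Given a rational partition, a rational $\zeta=(y,z)$ and a rational $\delta>0$, one can compute in polynomial time rational piecewise polynomials uniformly within $\delta$ of $\underline u_y$ and $\overline u_\zeta$, and a rational number within $\delta$ of $\rho(\zeta)$.*

**Proof:** See Appendix A. □

**Lemma 4.8** *Suppose that (A5) holds. For a linear instance and rational $x\in\mathcal X$, $\eta\ge0$ and $\delta>0$, the value $\Psi_L(x,\eta)$ can be computed within $\delta$ in time polynomial in $L$ and the encoding length of these data.*

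**Proof:** The function $\psi:=\sum_i\eta_i\varphi^i_L$ is a rational piecewise polynomial. Integration by parts gives

$$\Psi_L(x,\eta)=\psi(1^-)+\min_{u\in\mathcal B}\int u\,d\sigma,\qquad \sigma:=\sum_{k=1}^Mp_k\delta_{\xi_k(x)}-d\psi|_{(0,1)}. \tag{4.6}$$

The measure $\sigma$ consists of rational atoms and a piecewise polynomial density. On each piece where the density is not identically zero, enclose its roots in short rational intervals. Make the intervals so short that the density has total absolute mass at most $\delta/3$ on them. Root isolation and refinement do this in polynomial time.

Set the density to zero on these intervals. Since $0\le u\le1$, the minimum in (4.6) changes by at most $\delta/3$. The new measure has one sign on each cell of a rational partition of polynomial encoding length, so Proposition 2.4 applies.

The total variation of the measure and the maximum of $|H|$ on $Q$ have upper bounds of polynomial encoding length. Lemma 4.7, followed by exact integration of piecewise polynomials, therefore evaluates $H$ to any requested accuracy in polynomial time. Lemma 4.2 finds a point whose value is within $\delta/3$ of $\min_QH$. We evaluate $H$ there within $\delta/3$. □

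We now state the main result. Write $\mathbb D(A,B):=\sup_{x\in A}\operatorname{dist}(x,B)$.

**Theorem 4.9** *Suppose that $\mathcal U\ne\emptyset$ and (A1)–(A3) hold. Denote the optimal value and solution set of (1.1) by $\vartheta^*$ and $\mathcal Z^*$, and those of (4.2) by $\vartheta_L$ and $\mathcal Z_L$.*

*(i) As $L\to\infty$, we have $\vartheta_L\to\vartheta^*$ and $\mathbb D(\mathcal Z_L,\mathcal Z^*)\to0$.*

*(ii) Suppose that (A4) or the Slater condition holds. Then there are $C,\alpha>0$, depending only on the specification, such that*

$$0\le\pi(x)-\pi_L(x)\le C2^{-\alpha L}\ \text{ for all }x\in\mathcal X,\qquad 0\le\vartheta^*-\vartheta_L\le C2^{-\alpha L}.$$

*Under the Slater condition, one may take $C=2/\gamma$ and $\alpha=1$.*

*(iii) Suppose that (A4) holds, the outcome has finitely many scenarios, and $\mathcal X$ and the $\xi_k$ are subanalytic. Then $\mathbb D(\mathcal Z_L,\mathcal Z^*)\le C'2^{-\alpha'L}$ for some $C',\alpha'>0$ that may depend on the instance.*

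*(iv) Fix a specification that satisfies (A5) and either (A4) or the Slater condition. There is an algorithm that, given a linear instance and $\epsilon\in(0,1/2)$, returns rational $\hat x\in\mathcal X$ and $\hat\vartheta$ with*

$$\hat\vartheta\le\pi(\hat x)\le\vartheta^*\le\hat\vartheta+\epsilon,$$

*in time polynomial in the encoding length of the instance and $\log(1/\epsilon)$.*

*(v) Suppose that the specification consists of rational piecewise polynomials and rational $c_i$, and that a rational Slater margin is given. Then (iv) holds with the specification and the margin counted as part of the input.*

**Proof:** (i) Both $|\pi(x)-\pi(x')|$ and $|\pi_L(x)-\pi_L(x')|$ are at most $\mathbb E[\omega(|\xi(x)-\xi(x')|)]$. By (A1) and dominated convergence, $\pi$ and $\pi_L$ are continuous on $\mathcal X$. For $x\in\mathcal Z_L$, Lemma 4.3 gives

$$0\le\vartheta^*-\pi(x)\le\vartheta^*-\vartheta_L\le e(2^{1-L})\to0. \tag{4.7}$$

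Hence every cluster point of a sequence $x_L\in\mathcal Z_L$ is optimal. Compactness of $\mathcal X$ gives the claim.

(ii) Combine Lemma 4.3 with Proposition 4.6.

(iii) By Lemma 4.1(b), the number of monotone pieces of $\sum_i\eta_i\varphi^i$ is bounded uniformly in $\eta$. Integrate by parts as in (4.6). The inner problem in (3.2) then satisfies the hypothesis of Proposition 2.4, with a number $J$ of partition points that does not depend on $(x,\eta)$.

Its minimum may therefore be taken over the functions $w^N_\zeta$, where the partition, the jet and the finitely many choices of $N$ vary. Lemmas 4.4 and 4.1(a) show that $\pi$ is subanalytic. The Łojasiewicz inequality gives $\operatorname{dist}(x,\mathcal Z^*)\le C_1(\vartheta^*-\pi(x))^{\alpha_1}$ on $\mathcal X$. Now use (4.7) and (ii).

(iv) We may assume that $\epsilon$ is a power of two. By (ii), some $L=O(\log(1/\epsilon))$ gives $\vartheta^*-\vartheta_L\le\epsilon/2$ for every instance.

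For each $u\in\mathcal B$, the function $\Pi(x,u)+\sum_i\eta_ig^i_L(u)$ is jointly concave in $(x,\eta)$. So $\Psi_L$ is concave on the polytope $\mathcal X\times[0,2^L]^m$. It is continuous, its maximum is $\vartheta_L$, and its absolute value has a bound of polynomial encoding length.

Lemmas 4.2 and 4.8 yield, in polynomial time, a feasible $(\hat x,\hat\eta)$ with $\Psi_L(\hat x,\hat\eta)\ge\vartheta_L-\epsilon/4$. One more evaluation gives a rational $\hat\vartheta$ with $0\le\Psi_L(\hat x,\hat\eta)-\hat\vartheta\le\epsilon/4$. Then

$$\hat\vartheta\le\pi_L(\hat x)\le\pi(\hat x)\le\vartheta^*\le\vartheta_L+\epsilon/2\le\hat\vartheta+\epsilon.$$

(v) Take $\varphi^i_L=\varphi^i-c_i$ and the least $L\ge1$ with $2^{1-L}/\gamma\le\epsilon/2$. The function $\overline a$ is bounded, so the normalization leaves it unchanged, and $\underline A,\overline A$ are rational piecewise polynomials. The normalized $\underline b,\overline b$ are a maximum and a minimum of rational piecewise polynomials, which Appendix A shows how to approximate. Thus (A5) holds with a time bound that is also polynomial in the length of the specification, and the proof of (iv) applies. □

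The next two examples compare this rate with that of a grid and explain the role of (A4).

**Example 4.10** *A lower bound for grid approximation.*

Let $m=0$, $\underline a=0$, $\overline a=2$, $\underline b(t)=2t-t^2$, $\overline b=1$, $\mathcal X=[0,1]$ and $\xi(x)=x$. Then $\pi=\underline b$. The approximation in Section 4 of Hu and Mehrotra (2012) replaces $\pi$ by its linear interpolant on the grid. At the midpoint of a cell of length $h$, the error is $h^2/4$. Uniform accuracy $\epsilon$ therefore requires at least $1/(2\sqrt\epsilon)$ cells, however they are placed.

Optimal values can converge just as slowly. For $\mathcal X=[0,1/3]$ and $2^k$ equal cells, the error in the optimal value is $\frac29\,4^{-k}$. □

**Example 4.11** *The exponent in the error bound.*

Let $\underline a=0$, $\overline a=2$, $\underline b(t)=t$ and $\overline b=1$. Take a smooth $\Phi\ge0$ that vanishes only at $1/2$, and impose the single condition $\int(t\Phi(t))'\,du\le0$. The utility $u_s(t):=\min\{t/s,1\}$ gives this integral the value $\Phi(s)$. Every member of $\mathcal B$ is a mixture of the $u_s$, $0<s\le1$, so $\mathcal U=\{u_{1/2}\}$.

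For $s\ge1/2$, we have $u_s\in\mathcal B$ and $\|u_s-u_{1/2}\|\ge s-1/2$. The choice $\Phi(s)=(s-1/2)^{2k}$ forces $\alpha\le1/(2k)$ in Proposition 4.6. The choice $\Phi(s)=\exp(-(s-1/2)^{-2})$ rules out every $\alpha>0$. Thus the exponent must depend on the specification, and infinite differentiability cannot replace (A4) in that proposition. □

## 5 Case Study: Portfolio Optimization Problem

The portfolio problem of Hu and Mehrotra (2012) has 8 assets and 37 scenarios. After wealth is scaled to $[0,1]$, their conditions (2.8), (2.11) and (2.14) read

$$\begin{gathered}
t^{0.59}\le u(t)\le t^{0.32},\\
u(0.08)\le0.25\le u(0.12),\qquad u(0.23)\le0.5\le u(0.27),\qquad u(0.48)\le0.75\le u(0.52),\\
0.7u(0.1)+0.3u(0.6)\ge0.5u(0.5),\qquad 0.3u(0.4)+0.7u(0.9)\ge0.5u(0.5)+0.5.
\end{gathered}$$

Substitution shows that $\min\{1.105\,t^{0.59},t^{0.32}\}$ is feasible. The bounds are curved, and Hu and Mehrotra solve an approximation on a grid of 100 cells.

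Theorem 3.1 applies to the problem itself, with $J=11$, $u_{\min}(t)=t^{0.59}$ and $u_{\max}(t)=t^{0.32}$. The normalization gives $\overline a(t)=t^{-0.68}$, and so

$$\kappa_s(t)=\min\{0,\ (t^{0.32}-s^{0.32})/0.32\}.$$

Hypographs of concave rational powers are second-order cone representable (Ben-Tal and Nemirovski (2001)). Homogenizing these representations describes the constraints $(s,v)\in\lambda K_j$. Hence the portfolio problem has an exact second-order cone reformulation.

Suppose that the investor also declares indifference between a uniform lottery and a sure amount, both with rational parameters. The new integrands are not step functions, and the resulting equality rules out a Slater point. As long as the answers remain consistent, parts (i)–(iv) of Theorem 4.9 still apply.

## 6 Conclusions

Bounds on a concave utility and on its slope can be handled exactly through least and greatest interpolants. With finitely many scenarios and finite lotteries, this gives an exact convex reformulation. With piecewise analytic data, it gives a Hölder error bound and geometric convergence for every nonempty utility set satisfying (A2). For a fixed set that also satisfies (A5), linear instances can be solved in time polynomial in their size and in the number of digits requested.

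We give no procedure for computing the constants in Proposition 4.6. This is why the specification is fixed when no Slater margin is known. The algorithm uses nested ellipsoid methods, and we make no claim about its practical speed.

## A The Proof of Lemma 4.7

Computing with piecewise polynomial approximations is a known technique; see Konečný and Neumann (2021). We give the details needed here.

Call a continuous rational piecewise polynomial a *spline*. The approximations of $\underline b,\overline b,\underline A,\overline A$ in (A5) may be taken to be splines. Their jumps are at most twice the approximation error, and an affine correction on each piece removes them.

Consider three operations on splines:

1. the pointwise maximum or minimum of a list;
2. the running maximum or minimum from either end of a rational interval;
3. the least concave majorant.

Each operation is nonexpansive in the supremum norm. Its output equals an input function on a contact set and is affine on each remaining interval. The contact sets are described by first-order formulas in at most three real variables. For example, $\operatorname{cav}f(t)=f(t)$ if and only if

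$$(s-r)f(t)\ge(s-t)f(r)+(t-r)f(s)\qquad\text{for all }0\le r\le t\le s\le1.$$

In a fixed number of variables, cylindrical algebraic decomposition takes time polynomial in the number, degrees and coefficient lengths of the polynomials (Basu et al. (2006), Chapter 11). It gives each contact set as a union of points and intervals with algebraic endpoints. These endpoints can be approximated in polynomial time.

All pieces of the inputs and the output have Lipschitz bounds of polynomial encoding length. Rounding the endpoints and the affine pieces to polynomially many digits, and then restoring continuity, therefore gives a spline within any requested distance of the exact output. Sums of splines are computed exactly.

Formula (2.3) can be written as

$$\begin{aligned}
u_{\min}&=\operatorname{cav}\Big[t\mapsto\max\Big\{\underline A(t)+\max_{s\le t}(\underline b-\underline A)(s),\ \ \overline A(t)+\max_{s\ge t}(\underline b-\overline A)(s)\Big\}\Big],\\
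u_{\max}(t)&=\min\Big\{\overline A(t)+\min_{s\le t}(\overline b-\overline A)(s),\ \ \underline A(t)+\min_{s\ge t}(\overline b-\underline A)(s)\Big\}.
\end{aligned}$$

The function $\kappa_{t_j}$ equals $\overline A-\overline A(t_j)$ to the left of $t_j$ and $\underline A-\underline A(t_j)$ to its right. Formula (4.3) expresses $h_j$ through running minima. Then (2.4) gives $\underline u_y$ and $\overline u_\zeta$, and $\rho(\zeta)$ is the final value of a running maximum.

The nesting depth of these operations is bounded independently of $J$. Hence approximation errors grow by at most a constant factor, and all encoding lengths and running times remain polynomial. □
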